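# A Short Proof of the Variational Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes (VB) replaces a posterior by its Kullback–Leibler (KL) projection onto a tractable family. The variational Bernstein–von Mises theorem of Wang and Blei describes this projection in large samples. Existing proofs use Γ-convergence, or third-order expansions with exponential tail bounds for the VB posterior. We give a short proof. For the mean-field family, we condition the VB posterior on a cube, complete a square, and apply Pinsker's inequality. An additional compactness argument covers parametric families. The published statement needs a correction when there are local latent variables: as Han and Yang found, the limiting precision involves the complete-data information. We prove the corrected theorem and show that the published mean-field limit holds exactly when the complete-data and observed-data informations agree. In the standard independent model we use only the original prior, testing, local asymptotic normality and second-derivative conditions. The proof does not invoke the classical Bernstein–von Mises theorem.

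**Keywords:** Bernstein–von Mises, variational Bayes, mean-field approximation, latent variables, missing information

## 1 Introduction

Posterior distributions in latent variable models can rarely be computed. Variational Bayes fits a simpler distribution by optimization, and one would like to know how the fit behaves as data accumulate.

Let $x=x_{1:n}$ be the data, $z=z_{1:n}$ the local latent variables, and $\theta$ a global variable in an open set $\Theta\subset\mathbb R^d$. The basic model is

$$p(\theta,x,z)=p(\theta)\prod_{i=1}^n p(x_i,z_i\mid\theta).\tag{1}$$

The data are generated under a fixed $\theta_0$. Our main argument applies to any joint density, and we say so whenever we use (1).

VB approximates the posterior by $q(\theta)r(z)$, with $q$ in a family $\mathcal Q$ and the local factor $r$ in a family $\mathcal R_n$. The *mean-field family* consists of all product densities. Put

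$$L_n(\theta,r)=\int r(z)\log\frac{p(x,z\mid\theta)}{r(z)}\,dz .$$

The *VB posterior* $q^*$ maximizes over $\mathcal Q$ the profiled evidence lower bound

$$\mathrm{ELBO}_p(q)=\sup_{r\in\mathcal R_n}\int q(\theta)\,\{\log p(\theta)+L_n(\theta,r)-\log q(\theta)\}\,d\theta .$$

We allow an optimization error of $o_P(1)$.

Theorem 5 of Wang and Blei (2019) makes two assertions. First, $q^*$ is consistent. Second, after rescaling, $q^*$ approaches in total variation the KL projection onto $\mathcal Q$ of a normal distribution $\mathcal N(\Delta_n,V^{-1})$. For the mean-field family this projection is $\mathcal N(\Delta_n,\operatorname{diag}(V)^{-1})$.

The second assertion is false as printed, already for a normal random-effects model (Section 4.2). The projection problem needs one more term. We prove the theorem with this term included. When the term vanishes, our conclusions are exactly the printed ones.

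### 1.1 Main ideas

**The VB ideal and the local gap.** Following Wang and Blei, define the *variational log likelihood* and the *VB ideal* by

$$M_n(\theta)=\sup_{r\in\mathcal R_n}L_n(\theta,r),\qquad \pi^*(\theta)=p(\theta)e^{M_n(\theta)}/Z_n ,$$

where $Z_n$ is the normalizer. The ideal chooses a local factor for each $\theta$, whereas VB must use one for all $\theta$. The cost of this restriction is the *local gap* $G_n$:

$$\Gamma_n(\theta,r)=M_n(\theta)-L_n(\theta,r)\ge0,\qquad G_n(q)=\inf_{r\in\mathcal R_n}\int\Gamma_n(\theta,r)\,q(d\theta).$$

(Set $\Gamma_n=0$ where $M_n=-\infty$.) By these definitions, $q^*$ minimizes

$$F_n(q):=\log Z_n-\mathrm{ELBO}_p(q)=\mathrm{KL}(q\,\|\,\pi^*)+G_n(q).\tag{2}$$

**The proof.** There are three observations.

- Near $\theta_0$, the local factor changes only the affine part of $L_n(\cdot,r)$. The average of an affine function is its value at the mean. This evaluates $G_n$ without finding the optimal $r$ (Lemma 2).
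- For a product density, the limit of $F_n$ is a constant plus two nonnegative terms, which control shape and location (Lemma 3).
- Conditioning $q^*$ on a large cube keeps it a product and raises $F_n$ by at most $o_P(1)$. Local calculations therefore suffice (Theorem 4).

**Related work.** Two lines of research lead here. The first concerns normal limits for VB. Wang and Blei (2019) start from the Bernstein–von Mises theorem of Kleijn and van der Vaart (2012), study the projection of the ideal by Γ-convergence, and then compare it with $q^*$. Wu and Blei (2024) also use Γ-convergence.

The closest result is that of Han and Yang (2019), extended to misspecified models by Zhang and Yang (2024). The corrected mean-field covariance is theirs, and they use the decomposition (2) for model (1). Their proof needs third derivatives, a sub-Gaussian tail bound for $q^*$, and a relaxed triangle inequality for KL divergence. Here conditioning replaces the tail bound, and the identity in Lemma 3 replaces the inequality. They obtain finite-sample rates, which we do not. Without local variables, Avella Medina et al. (2021) treat Gaussian mean-field families, and Sheng et al. (2025) give Wasserstein bounds under log-concavity.

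The second line supplies our tools. A bounded KL divergence transfers concentration from a posterior to its approximation (Ray and Szabó, 2022), which gives a short proof of consistency (Nguyen et al., 2026). Our conditioning inequality keeps one more term, and that term yields the limiting shape. Zhang and Gao (2020) build mean-field competitors by conditioning on rectangles. Slowly growing compact sets, tests on shells, and repeated tests on blocks are classical devices of Le Cam; see van der Vaart (1998, Chapter 10). The midpoint identity in Appendix D is from Csiszár (1975).

**This paper.** Section 2 gives the assumptions and approximates the VB ideal. Section 3 presents the theorem and verifies its conditions for model (1). Section 4 contains applications and two counterexamples, and Section 5 is a discussion. Complete proofs are in the appendices.

## 2 The VB ideal

Probabilities and expectations are under $\theta_0$, with outer probabilities and measurable covers where needed. Write $\Lambda_n(\theta)=e^{M_n(\theta)-M_n(\theta_0)}$. Let $\delta_n\to0$ be positive diagonal matrices, and put $u=\delta_n^{-1}(\theta-\theta_0)$. We keep the same symbol for a function or measure after a change of coordinates. A *cube* is a set $[-R,R]^d$.

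**Assumption 1.**

1. *(Prior mass)* The prior density is continuous and positive near $\theta_0$.
2. *(Testability)* For each $\epsilon>0$ there are tests $\psi_n$ with $\mathbb E\psi_n\to0$ and $\sup_{|\theta-\theta_0|\ge\epsilon}\mathbb E[(1-\psi_n)\Lambda_n(\theta)]\to0$.
3. *(Local asymptotic normality, LAN)* There are a positive definite $V$ and vectors $\Delta_n=O_P(1)$ such that, uniformly on each cube,
$$\log\Lambda_n(\theta_0+\delta_nu)=u^\top V\Delta_n-\tfrac12u^\top Vu+o_P(1).$$

These conditions are Wang and Blei's. They also bound the second derivative of the complete-data log likelihood uniformly in $(x,z)$, in their Assumption 3. Accordingly, the *standard setting* is the following:

- the model is (1), $\mathcal R_n$ is the mean-field family, and $\delta_n=n^{-1/2}I$;
- near $\theta_0$, the function $\ell_\theta=\log p(x_1,z_1\mid\theta)$ is twice differentiable, with $\|\nabla^2\ell_\theta\|\le B_0$ for all $(x_1,z_1)$.

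In the standard setting the next two conditions *follow* from Assumption 1 (Proposition 6). We assume them only in order to cover dependent data, restricted local factors and other rates.

**Assumption 2.**

1. *(Concentration)* $\pi^*(|u|>\rho_n)=o_P(1)$ whenever $\rho_n\to\infty$.
2. *(Curvature)* There is a symmetric matrix $W$ with the following property. For each cube $K$ and each $C>0$, there are random affine functions $a_{n,r}$ such that
$$L_n(u,r)=a_{n,r}(u)-\tfrac12u^\top Wu+o_P(1),$$
uniformly over $u\in K$ and over those $r$ with $\inf_K\Gamma_n(\cdot,r)<C$.

It is convenient to center the local coordinate:

$$h=u-\Delta_n .$$

Since $\Delta_n=O_P(1)$, the LAN expansion is uniform on cubes in $h$, and Assumption 2 holds with $h$ in place of $u$. The map $\theta\mapsto h$ preserves products, KL divergence and total variation. Let $\pi_n$ be the density of $h$ under $\pi^*$, and let $\varphi$ be the $\mathcal N(0,V^{-1})$ density.

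**Lemma 1.** *Under Assumptions 1 and 2, $\sup_K|\log(\pi_n/\varphi)|=o_P(1)$ for every cube $K$.*

*Proof sketch.* LAN determines $\pi_n$ on cubes up to a constant factor, and concentration determines the factor. See Appendix A. ∎

## 3 Consistency and normality of variational Bayes

### 3.1 The limiting objective

Put $J=W-V$, and define

$$T(q)=\tfrac12\operatorname{tr}\{J\operatorname{Cov}(q)\},\qquad F(q)=\mathrm{KL}(q\,\|\,\varphi)+T(q).$$

If $q$ has no second moment, then $\mathrm{KL}(q\|\varphi)=\infty$ and we set $F(q)=\infty$.

**Lemma 2.** *Under Assumptions 1 and 2, for every cube $K$,*

$$G_n(q)=T(q)+o_P(1)$$

*uniformly over distributions $q$ of $h$ on $K$. Moreover, $J$ is positive semidefinite.*

*Proof sketch.* Averaging $\Gamma_n(\cdot,r)$ gives its value at the mean of $q$, plus $T(q)$. The infimum of that value over $r$ is zero. See Appendix B. ∎

Lemma 4 of Wang and Blei asserts that this gap tends to zero. The term $T$ is the correction.

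Now let $D=\operatorname{diag}(W)$, which is positive definite because $W\succeq V$.

**Lemma 3.** *If $q$ is a product density with mean $m$ and finite second moments, then*

$$F(q)=\tfrac12\log\frac{\det D}{\det V}+\mathrm{KL}\big(q\,\|\,\mathcal N(m,D^{-1})\big)+\tfrac12m^\top Vm.\tag{3}$$

*Proof.* Let $\Sigma=\operatorname{Cov}(q)$ and $S=\int q\log q+\frac d2\log2\pi$. Then

$$F(q)=S-\tfrac12\log\det V+\tfrac12\operatorname{tr}(W\Sigma)+\tfrac12m^\top Vm,$$

$$\mathrm{KL}\big(q\,\|\,\mathcal N(m,D^{-1})\big)=S-\tfrac12\log\det D+\tfrac12\operatorname{tr}(D\Sigma).$$

The traces agree because $\Sigma$ is diagonal. ∎

In particular, $\mathcal N(0,D^{-1})$ is the unique mean-field minimizer of $F$.

### 3.2 The VB posterior

The mean-field family needs no further condition. A parametric family need not contain truncations of its members, so it needs a tail condition.

**Assumption 3** *(only for families other than the mean-field family).*

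1. In the coordinate $u$, $\mathcal Q$ is a fixed translation-invariant family of densities. It contains every density that is a weak limit of its members.
2. $\Theta=\mathbb R^d$, and there is a nondecreasing function $B\ge1$ such that, for all $n,x,z,\theta$,
$$\|\nabla^2\log p(\theta)\|+\|\delta_n\nabla_\theta^2\log p(x,z\mid\theta)\,\delta_n\|\le B(|\theta-\theta_0|).$$
Each $q\in\mathcal Q$ has finite entropy and satisfies $\int|u|^2B(1+\epsilon|u|)\,q(du)<\infty$ for some $\epsilon>0$.

Wang and Blei likewise fix the family in local coordinates and balance its tails against second derivatives. Closedness takes the place of the equi-coercivity required by their Γ-convergence argument.

**Theorem 4 (Variational Bernstein–von Mises theorem).** *Let Assumption 1 hold. Outside the standard setting, let Assumption 2 hold as well. Let $\mathcal Q$ be the mean-field family or satisfy Assumption 3.*

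1. *The VB posterior converges weakly to the point mass at $\theta_0$, in probability.*
2. *Let $q_u^*$ be the law of $u$ under $q^*$. The total variation distance from $q_u^*$ to the nonempty set*
$$\operatorname*{arg\,min}_{q\in\mathcal Q}\Big[\mathrm{KL}\big(q\,\|\,\mathcal N(\Delta_n,V^{-1})\big)+\tfrac12\operatorname{tr}\{(W-V)\operatorname{Cov}(q)\}\Big]$$
*tends to zero in probability. For the mean-field family,*
$$\big\|q^*_u-\mathcal N\big(\Delta_n,\operatorname{diag}(W)^{-1}\big)\big\|_{\mathrm{TV}}=o_P(1).$$

*Proof sketch.* By Lemmas 1 and 2, $F_n$ is uniformly close to $F$ for densities on a cube. Conditioning $q^*$ on a slowly growing cube removes $o_P(1)$ mass and gives a near-minimizer of $F$. In the mean-field case, (3) and Pinsker's inequality finish the proof. Appendix C gives the details, and Appendix D treats the other families. ∎

When $W=V$, these are the conclusions of Wang and Blei. For the mean-field family, $W=V$ is also necessary for their limit, since a positive semidefinite matrix with zero diagonal is zero.

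### 3.3 Gaussian families

**Corollary 5.** *Under the model assumptions of Theorem 4, suppose that the derivative bound in Assumption 3 holds on $\Theta=\mathbb R^d$ with $B(t)=Ce^{Ct^2}$. Then the limit in Theorem 4 is $\mathcal N(\Delta_n,D^{-1})$ for the factorized Gaussian family and $\mathcal N(\Delta_n,W^{-1})$ for the full Gaussian family.*

*Proof.* Both families satisfy Assumption 3. Lemma 3 identifies the first minimizer. Its calculation, with $W$ in place of $D$, holds without the product condition and identifies the second. ∎

### 3.4 The local conditions in the standard setting

**Proposition 6.** *In the standard setting, Assumption 1 implies Assumption 2, with $W=-\mathbb E\nabla^2\ell_{\theta_0}$. The concentration condition does not require differentiability of $\ell_\theta$.*

*Proof sketch.* LAN at sample size $4^j$ gives a test against alternatives at distance of order $2^{-j}$. Majority votes over blocks make the errors summable, which gives concentration. For curvature, a local factor with bounded gap is on average close to the true conditional distribution of $z_i$, so the law of large numbers applies to the Hessian. See Appendix E. ∎

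Here $W$ is the complete-data information, and $J$ is the missing information of the EM literature (Dempster et al., 1977).

## 4 Applications

### 4.1 Models with no local gap

Without local variables, $L_n=M_n$, and the curvature condition follows from LAN with $W=V$. For independent, identically distributed data at the root-$n$ rate, the printed mean-field theorem therefore holds under Assumption 1 alone. No derivative of the prior or the likelihood is needed.

The mean-field proof uses curvature only through the conclusion of Lemma 2. It thus also gives the printed limit whenever Assumption 1 and concentration hold and a single local factor $r_n$ has $\sup_K\Gamma_n(\cdot,r_n)=o_P(1)$ on each cube. In that case the conclusion of Lemma 2 holds with $J=0$.

### 4.2 Normal random effects

This example shows that the correction is necessary. Let

$$\theta\sim\mathcal N(0,1),\qquad z_i\mid\theta\sim\mathcal N(\theta,1),\qquad x_i\mid z_i\sim\mathcal N(z_i,1).$$

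Then $M_n$ is the log likelihood of an $\mathcal N(\theta,2)$ sample. Assumption 1 holds with $V=1/2$, while $W=1$. For any local factor $r$, the best global factor is proportional to

$$\exp\Big\{-\tfrac12\theta^2-\tfrac12\sum_i\mathbb E_r(z_i-\theta)^2\Big\}.$$

Hence $q^*$ is normal with variance $1/(n+1)$. Its rescaled variance tends to $1=W^{-1}$, whereas the printed theorem gives $2=V^{-1}$. The optimal factors are all Gaussian, so restricting to Gaussian families changes nothing.

The second derivatives of $M_n$ and $\log p(x,z\mid\theta)$ are the constants $-n/2$ and $-n$. They satisfy Wang and Blei's Assumption 3 with constants that grow with $n$. Such growth must be allowed. If $M_n''$ were bounded near $\theta_0$ uniformly in $n$, then

$$M_n(\theta_0+\delta_nu)+M_n(\theta_0-\delta_nu)-2M_n(\theta_0)\to0,$$

which contradicts LAN in every model.

### 4.3 Restricted local factors

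This example shows that concentration cannot be dropped outside the standard setting, even when $W=V$.

Take $\Theta=(-1,1)$, a uniform prior, $\theta_0=0$, and $x_i=(y_i,t_i)$. Let $y_i\sim\mathcal N(\theta,1)$ be independent of $(t_i,z_i)$, and let $t_i$ have density $3t^2$ on $(0,1)$. Given $t_i=t$, let $z_i$ equal $0$ with probability $e^{-1/t^2}$, equal $1$ with probability $e^{-1/t^2+(\theta-t)/(6t^2)}$, and equal $2$ otherwise. The first two probabilities are at most $1/e$, and $\nabla^2\ell_\theta$ is bounded.

Restrict each local factor to a point mass at $0$ or $1$. After subtracting $M_n(0)$,

$$L_n(\theta,r)=\theta\sum_iy_i-\frac{n\theta^2}2+\sum_{i:\,r_i(1)=1}\frac{\theta-t_i}{6t_i^2}.$$

Since $\tau=\min_it_i$ has order $n^{-1/3}$, LAN and curvature hold with $V=W=1$. Since $\mathbb Et_1^{-2}<\infty$, the uniform law of large numbers gives $n^{-1}\log\Lambda_n(\theta)\to-\theta^2/2+\theta_+^2/4$. The indicators of $\{\sup_{|\theta|\ge\epsilon}\Lambda_n>1/n\}$ therefore verify testability.

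The event $n\tau^3\le1/48$ has positive limiting probability. On this event, take $q$ uniform on $[2\tau,3\tau]$, and put $z_i=1$ only where $t_i=\tau$. This pair has ELBO at least $1/(14\tau)-O_P(n^{1/6})$, which diverges.

The VB posterior is a normal of variance $1/n$ truncated to $\Theta$, and its ELBO is at most $\log\Lambda_n$ at its mode. But $\sup_{\theta\le\tau}\log\Lambda_n=O_P(1)$. So, with probability bounded away from zero, the mode exceeds $\tau$ and the rescaled VB posterior escapes to infinity.

## 5 Discussion

The mean-field proof rests on one closure property: a product density conditioned on a cube is still a product. Because of it, no expansion is ever integrated over the tails of $q^*$.

The result is asymptotic and concerns near-global optimizers. For dependent models or restricted local factors, Assumption 2 must be checked model by model, as LAN must.

# Appendix

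We use Pinsker's inequality, $2\|q-q'\|_{\mathrm{TV}}^2\le\mathrm{KL}(q\|q')$. We also use the usual diagonal argument: an error that is $o_P(1)$ on each fixed cube is $o_P(1)$ on deterministic cubes $K_n\uparrow\mathbb R^d$ that grow slowly enough. We write $q_A$ for $q$ conditioned on a set $A$.

## A Proof of Lemma 1

The quadratic in the LAN expansion equals $\frac12\Delta_n^\top V\Delta_n-\frac12h^\top Vh$. With continuity of the prior, this gives $\pi_n=C_n\varphi\,e^{o_P(1)}$ uniformly on each cube, where $C_n$ depends on neither $h$ nor the cube. The same holds on slowly growing cubes $K_n$. Integrate over $K_n$. Since $\pi_n(K_n)\to1$ in probability and $\varphi(K_n)\to1$, we get $C_n=1+o_P(1)$. ∎

## B Proof of Lemma 2

Let $C=1+\sup|T(q)|$, the supremum being over distributions on $K$. Call $r$ *competitive* if $\inf_K\Gamma_n(\cdot,r)<C$. Subtracting the curvature expansion from the LAN expansion gives

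$$\Gamma_n(h,r)=(\text{an affine function of }h)+\tfrac12h^\top Jh+o_P(1),\tag{4}$$

uniformly over $h\in K$ and competitive $r$. The mean $m$ of $q$ lies in $K$, so

$$\int\Gamma_n(h,r)\,q(dh)=\Gamma_n(m,r)+T(q)+o_P(1),$$

uniformly over $q$ and competitive $r$.

By the definition of $M_n$, we have $\inf_r\Gamma_n(m,r)=0$, and any $r$ that nearly attains this infimum is competitive. The infimum of the integral over competitive $r$ is therefore $T(q)+o_P(1)$. Every other $r$ gives an integral of at least $C\ge T(q)+1$. This proves the expansion.

Since $G_n\ge0$, also $T\ge0$. Taking $q$ uniform on $\{v,-v\}$ gives $v^\top Jv\ge0$. ∎

## C Proof of Theorem 4 for the mean-field family

Assumption 2 holds, by hypothesis or by Proposition 6. Work in the coordinate $h$, and let $c=\inf_{\mathcal Q}F$. By (2) and Lemmas 1 and 2,

$$F_n(q)=F(q)+o_P(1)\quad\text{uniformly over densities }q\text{ on }K.\tag{5}$$

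This holds for each fixed cube $K$, and hence for slowly growing cubes $K_n$. Choose these so that $\delta_nK_n$ also shrinks to $\{0\}$.

**Step 1: an upper bound.** Let $g=\mathcal N(0,D^{-1})$. For a fixed cube $K$, the density $g_K$ is a product with mean zero. By (5) and (3),

$$F_n(q^*)\le F_n(g_K)+o_P(1)=c-\log g(K)+o_P(1).$$

Since $K$ is arbitrary,

$$F_n(q^*)\le c+o_P(1).\tag{6}$$

**Step 2: conditioning.** Let $a=q^*(K_n)$ and $\bar q=q^*_{K_n}$. Splitting the integral at $K_n$ gives

$$\mathrm{KL}(q^*\|\pi_n)=a\,\mathrm{KL}(\bar q\|\pi_n)+(1-a)\,\mathrm{KL}(q^*_{K_n^c}\|\pi_n)-H(a),$$

where $H(a)=-a\log a-(1-a)\log(1-a)$ and terms of weight zero are omitted. By Jensen's inequality, $\mathrm{KL}(q^*_{K_n^c}\|\pi_n)\ge-\log\pi_n(K_n^c)$. Since $\Gamma_n\ge0$, we also have $G_n(q^*)\ge aG_n(\bar q)$. Therefore

$$F_n(q^*)\ge aF_n(\bar q)+(1-a)\log\frac1{\pi_n(K_n^c)}-H(a).\tag{7}$$

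Here $F_n\ge0$, $H\le\log2$, and the logarithm tends to infinity in probability. So (6) forces $a=1-o_P(1)$. On $K_n$, the difference $\theta-\theta_0=\delta_n(\Delta_n+h)$ is uniformly $o_P(1)$, which proves part 1.

Now drop the nonnegative middle term of (7), and use $H(a)=o_P(1)$, (5) and (6). We obtain

$$\|q^*-\bar q\|_{\mathrm{TV}}=1-a=o_P(1),\qquad F(\bar q)\le c+o_P(1).\tag{8}$$

**Step 3: the limit.** The density $\bar q$ is a product. Let $m_n$ be its mean. By (3) and (8),

$$\mathrm{KL}\big(\bar q\,\|\,\mathcal N(m_n,D^{-1})\big)+\tfrac12m_n^\top Vm_n=o_P(1).$$

Hence $m_n=o_P(1)$, and Pinsker's inequality gives $\|\bar q-g\|_{\mathrm{TV}}=o_P(1)$. By (8), the same holds for $q^*$. Translating by $\Delta_n$ proves part 2. ∎

## D Proof of Theorem 4 under Assumption 3

Step 2 did not use the form of $\mathcal Q$, so only Steps 1 and 3 need replacing. By translation invariance, $\mathcal Q$ is the same family in the coordinates $u$ and $h$. The functional $F$ is finite on it.

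**The upper bound.** Fix $q\in\mathcal Q$ with mean $m$, and choose $r_n$ with $\Gamma_n(m,r_n)\le1/n$. On any cube with $m$ in its interior, (4) reads

$$\Gamma_n(h,r_n)=\beta_n^\top(h-m)+\tfrac12(h-m)^\top J(h-m)+o_P(1).$$

Nonnegativity at $h=m-t\beta_n/|\beta_n|$ gives $|\beta_n|\le t\|J\|/2+o_P(1)$ for each small $t>0$. Thus $\beta_n=o_P(1)$. With Lemma 1, this shows that

$$U_n(h):=\log\frac{\varphi(h)}{\pi_n(h)}+\Gamma_n(h,r_n)=\tfrac12(h-m)^\top J(h-m)+o_P(1)$$

uniformly on each cube.

Up to an additive constant, $U_n=\log\varphi-\log p(\theta)-L_n(\theta,r_n)$. With probability tending to one, $|\theta-\theta_0|\le1+\epsilon|h|$ for all $h$, where $\epsilon$ comes from Assumption 3. Taylor's theorem at $h=0$ then shows that $U_n$ is within $C|h|^2B(1+\epsilon|h|)$ of an affine function. (The linear Taylor term is $r_n$-integrable because $L_n(\cdot,r_n)$ is finite on the unit cube.) The affine function has $O_P(1)$ coefficients, since $U_n=O_P(1)$ on that cube. Hence

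$$|U_n(h)|\le O_P(1)\,\{1+|h|^2B(1+\epsilon|h|)\},$$

and the function in braces is $q$-integrable. Splitting the integral at a large cube gives $\int U_n\,dq=T(q)+o_P(1)$. Therefore

$$F_n(q)\le\mathrm{KL}(q\|\varphi)+\int U_n\,dq=F(q)+o_P(1).$$

Since $q\in\mathcal Q$ is arbitrary, (6) follows. Step 2 then gives part 1 and (8).

**The limit.** By (8), it suffices to prove a deterministic claim. *If the total variation distance from $q_k$ to $\mathcal Q$ tends to zero and $\limsup F(q_k)\le c$, then a subsequence converges in total variation to a minimizer of $F$ over $\mathcal Q$.*

The divergences $\mathrm{KL}(q_k\|\varphi)$ are eventually bounded. The splitting in Step 2 gives

$$q_k(K^c)\log\frac1{\varphi(K^c)}\le\mathrm{KL}(q_k\|\varphi)+\log2,$$

so $(q_k)$ is tight. Pass to a subsequence with a weak limit $q$.

The map $\mathrm{KL}(\cdot\|\varphi)$ is weakly lower semicontinuous (Polyanskiy and Wu, 2025, Theorem 4.9). So is

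$$T(q)=\tfrac14\iint(h-h')^\top J(h-h')\,q(dh)\,q(dh'),$$

because its integrand is continuous and nonnegative. Thus $F(q)\le c$. In particular $q$ has a density, so it belongs to $\mathcal Q$ and is a minimizer. Since $F(q)=c$, lower semicontinuity of both terms forces $\mathrm{KL}(q_k\|\varphi)\to\mathrm{KL}(q\|\varphi)$.

Let $s_k=(q_k+q)/2$. Then

$$\mathrm{KL}(q_k\|s_k)+\mathrm{KL}(q\|s_k)=\mathrm{KL}(q_k\|\varphi)+\mathrm{KL}(q\|\varphi)-2\,\mathrm{KL}(s_k\|\varphi).$$

Since $s_k\to q$ weakly, the right side has limit superior at most zero. Pinsker's inequality gives $\|q_k-q\|_{\mathrm{TV}}\to0$. ∎

## E Proof of Proposition 6

In model (1), the conditional density $p(z\mid x,\theta)$ is a product and so belongs to $\mathcal R_n$. Hence

$$M_n(\theta)=\sum_i\log p(x_i\mid\theta),\qquad\Gamma_n(\theta,r)=\sum_i\mathrm{KL}\big(r_i\,\|\,p(\cdot\mid x_i,\theta)\big).$$

In particular, $\Lambda_n(\theta)$ is a product of independent factors, each with mean at most one.

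**Concentration.** Call $A\subset\Theta$ *$k$-testable* if some test $\psi$ based on $k$ observations satisfies

$$\mathbb E\psi\le\tfrac1{16},\qquad\sup_{\theta\in A}\mathbb E[(1-\psi)\Lambda_k(\theta)]\le\tfrac1{16}.$$

Run this test independently on $N=\lfloor n/k\rfloor$ disjoint blocks, and let $\Omega_A$ be the event that at least half of the blocks accept. There are $2^N$ sets of blocks, and $2^N16^{-N/2}=2^{-N}$. A union bound therefore gives

$$P(\Omega_A^c)\le2^{-N},\qquad\sup_{\theta\in A}\mathbb E[1_{\Omega_A}\Lambda_n(\theta)]\le2^{-N}.\tag{9}$$

Consider the shells $A_j=\{R2^{-j}\le|\theta-\theta_0|\le2R2^{-j}\}$. LAN at sample size $k=4^j$ gives

$$\sup_{A_j}\log\Lambda_k\le2R|V\Delta_k|-\tfrac12\lambda_{\min}(V)R^2+o_P(1).$$

Choose $R$, and then $j_0$, so large that $P(\sup_{A_j}\Lambda_{4^j}>1/16)\le1/16$ for all $j\ge j_0$. The indicator of this event shows that $A_j$ is $4^j$-testable. By Assumption 1.2, the set $A_*=\{|\theta-\theta_0|\ge R2^{-j_0}\}$ is $k_*$-testable for some fixed $k_*$.

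The region $|u|>\rho_n$ is covered by $A_*$ and the shells with $j\ge j_0$ and $n4^{-j}>(\rho_n/2R)^2$. For large $n$, the block counts $N_j=\lfloor n4^{-j}\rfloor$ of these shells are distinct integers, each at least $\nu_n=\lfloor(\rho_n/2R)^2\rfloor$. The prior mass of $A_j$ is at most $C2^{-jd}\le Cn^{-d/2}(N_j+1)^{d/2}$.

Let $\Omega$ be the intersection of the events $\Omega_A$ over this cover. By (9) and Fubini's theorem,

$$P(\Omega^c)+n^{d/2}\,\mathbb E\Big[1_\Omega\int_{|u|>\rho_n}\Lambda_n(\theta)p(\theta)\,d\theta\Big]\le C'\sum_{N\ge\nu_n}(N+1)^{d/2}2^{-N}+2n^{d/2}2^{-\lfloor n/k_*\rfloor}\to0.$$

On the other hand, LAN and the prior condition give $n^{d/2}\int_{|u|\le1}\Lambda_n(\theta)p(\theta)\,d\theta\ge e^{-O_P(1)}$. Taking the ratio proves concentration.

**Curvature.** Fix a cube $K$ and $C>0$. Suppose that $\Gamma_n(v,r)<C$ for some $v\in K$. All the bounds below are uniform over such $r$ and $v$. For $u\in K$, the Hessian bound and LAN on $3K$ give

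$$L_n(u,r)+L_n(2v-u,r)\ge2L_n(v,r)-B_0|u-v|^2,$$

$$M_n(u)+M_n(2v-u)\le2M_n(v)+o_P(1).$$

Subtract, and use $\Gamma_n(2v-u,r)\ge0$. With probability tending to one, $\Gamma_n(\cdot,r)\le C''$ on $K$ for a constant $C''$. In particular $L_n(\cdot,r)$ is finite on $K$. Write $p_i=p(\cdot\mid x_i,\theta_0)$. The bound at $u=0$, with the Pinsker and Cauchy–Schwarz inequalities, gives

$$\frac1n\sum_i\|r_i-p_i\|_{\mathrm{TV}}\le\sqrt{C''/(2n)}.\tag{10}$$

By Taylor's theorem,

$$\ell_{\theta_0+u/\sqrt n}=\ell_{\theta_0}+\frac{u^\top\nabla\ell_{\theta_0}}{\sqrt n}+\frac{u^\top\nabla^2\ell_{\theta_0}u}{2n}+\frac{e_n(u)}n .$$

As functions of $(x_1,z_1)$, the remainders $\omega_n=\sup_K|e_n|$ are uniformly bounded and tend to zero pointwise. Integrate the expansion against $r_i$ and sum over $i$. The linear term is integrable because $L_n(\cdot,r)$ is finite on $K$. Thus $L_n(u,r)$ equals an affine function of $u$ plus

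$$\frac12u^\top\Big\{\frac1n\sum_i\int\nabla^2\ell_{\theta_0}(x_i,z)\,r_i(dz)\Big\}u,$$

with an error of at most $n^{-1}\sum_i\int\omega_n(x_i,z)\,r_i(dz)$.

Both integrands are bounded, so by (10) we may replace $r_i$ by $p_i$ at a cost of $O(n^{-1/2})$. The matrix in braces then converges to $-W$ by the law of large numbers. The error bound then has expectation $\mathbb E\omega_n$, which tends to zero by bounded convergence. ∎
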